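# A SHORT PROOF OF THE PENALISATION–ACCURACY TRADE-OFF IN QUADRATURE-SPARSIFICATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The effect of an $\ell^1$-type penalisation on optimally rescaled quadrature approximations of an integral operator is considered. A theorem of Gauthier and Suykens bounds the weighted mass of these quadratures. Under a monotonicity hypothesis on the regularisation path, it also shows that their squared-kernel discrepancy increases with the regularisation parameter, while their mass decreases. A short proof of this theorem is given, in which the solutions are normalised and then compared for two values of the parameter. Neither complementarity conditions nor a description of the path is needed. The proof does not use the monotonicity hypothesis, and one further line shows that this hypothesis always holds. The argument carries over to general initial measures and to non-convex constraints, such as a bound on the number of support points.

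**Key words.** sparse quadrature, conic squared-kernel discrepancy, $\ell^1$-type penalisation, regularisation path, positive homogeneity.

**AMS subject classifications.** 41A55, 47G10, 90C31

## 1. Introduction

This note gives a short proof of Theorem 5.1 of Gauthier and Suykens [4], the main result of that article on the relation between penalisation and accuracy. We obtain all its conclusions while dispensing with its hypothesis.

**1.1. Motivations.** In [4], an integral operator with a positive-semidefinite kernel is approximated by replacing its measure with a sparse quadrature. The weights of the quadrature minimise a squared Hilbert-Schmidt distance plus $\alpha$ times a weighted mass. Multiplying the weights by a positive constant does not alter the approximate eigendirections. The relevant error is therefore the one that remains after the best such rescaling, called the *conic squared-kernel discrepancy*.

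It is classical that the error before rescaling increases with $\alpha$. This does not settle the behaviour of the error after rescaling, since rescaling undoes part of the shrinkage caused by the penalty. Theorem 5.1 of [4] states that the rescaled mass lies between the unrescaled mass and the initial mass. It further states that, *if* a certain ratio increases with $\alpha$, then the conic discrepancy increases and the rescaled mass decreases.

The proof in [4] starts from the first-order and complementarity conditions of the quadratic program (Proposition 5.1 there). It then treats the mass bounds and the two monotonicity properties by three successive arguments, the last two through the inequalities (B.4)–(B.7). The hypothesis on the ratio is examined separately in [4, Proposition 7.2], using sparsity patterns, piecewise linearity and generalised inverses. It is verified there under an algebraic condition which covers non-singular matrices. Rescaling-invariant criteria have since been used for Nyström sampling in [6, 7], and a scalar rescaling of the lasso is studied in [5]; we are not aware of another proof of the theorem.

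**1.2. Contribution and organisation of the paper.** We normalise the approximate operator to have Hilbert-Schmidt norm one, and record two numbers: its inner product $a_\alpha$ with the initial operator, and its weighted mass $b_\alpha$. Both decrease with $\alpha$. Up to an additive constant, the rescaled cost is $-a_\alpha^2/2$, and the rescaled mass is $a_\alpha b_\alpha$, so the theorem follows. The ratio in the hypothesis of [4] is $a_\alpha/b_\alpha$, and the same inequalities show that it increases.

Both ingredients are known, and both are proved below in a few lines. The first is that normalising a penalised least-squares solution maximises a linear form minus the penalty. This appears, for convex one-homogeneous penalties, in the work of Allen, Grosenick and Taylor [1, Section 3]; see also [2]. The second is the comparison of optimisers at two parameter values, a standard device in regularisation theory; see for instance [3, Lemma 2.7]. It is applied to the unnormalised solutions in [4, Proposition 5.1]. Our contribution is the observation that making this comparison *after* normalisation yields the whole theorem, unconditionally.

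Section 2 fixes the notation, Section 3 states the theorem, Section 4 extends it to general cones of measures, and Section 5 concludes. The proofs are gathered in Appendix A and rely on no result of [4]. Throughout, "increasing" and "decreasing" are meant in the non-strict sense.

## 2. Notations and background

Let $K$ be a real symmetric positive-semidefinite kernel on a measurable space $\mathcal X$, with separable reproducing kernel Hilbert space $\mathcal H$. The kernel and its diagonal are assumed to be measurable.

**2.1. Integral operators and squared-kernel discrepancy.** Let $\mathcal T(K)$ be the set of non-negative measures $\mu$ such that $\int K(x,x)\,d\mu(x)<\infty$. Each of them defines a Hilbert-Schmidt operator on $\mathcal H$,
$$T_\mu[h]=\int_{\mathcal X}K(\cdot,x)\,h(x)\,d\mu(x).$$
The *squared-kernel discrepancy* of [4] is $D_{K^2}(\mu,\nu)=\|T_\mu-T_\nu\|_{\mathrm{HS}}^2$, and its *conic* version is $\min_{c\ge0}D_{K^2}(\mu,c\nu)$.

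**Remark 2.1** (Spectral interpretation). Let $\{h_l\}$ be eigenfunctions of $T_\nu$, orthonormal in $\mathcal H$, and set $\hat\lambda_l=(h_l|T_\mu[h_l])_{\mathcal H}$. The multiple of $h_l$ closest to $T_\mu[h_l]$ is $\hat\lambda_lh_l$, so that, for every $c\ge0$,
$$\sum_l\big\|T_\mu[h_l]-\hat\lambda_lh_l\big\|_{\mathcal H}^2\le\sum_l\big\|(T_\mu-cT_\nu)[h_l]\big\|_{\mathcal H}^2\le D_{K^2}(\mu,c\nu).$$
This bound, from [4, Theorem 3.2], explains the interest of the conic discrepancy. It is not used in our proofs. $\triangleleft$

**2.2. The regularised problem.** Fix points $x_1,\dots,x_N$ and an initial measure $\mu=\sum_k\omega_k\delta_{x_k}$ with $\boldsymbol\omega>0$ (inequalities between vectors are componentwise). The matrix $\mathbf S$ with entries $K(x_i,x_j)^2$ is the Gram matrix of the rank-one operators $T_{\delta_{x_k}}$, and is thus positive-semidefinite. It may be singular. We write $\|\mathbf v\|_{\mathbf S}=(\mathbf v^T\mathbf S\mathbf v)^{1/2}$, and note that $\|\mathbf v\|_{\mathbf S}=0$ implies $\mathbf S\mathbf v=0$.

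For $\nu=\sum_kv_k\delta_{x_k}$ with $\mathbf v\ge0$, set
$$D(\mathbf v)=\tfrac12D_{K^2}(\mu,\nu)=\tfrac12\|\boldsymbol\omega-\mathbf v\|_{\mathbf S}^2 .$$
Given a penalisation direction $\mathbf d>0$ and a parameter $\alpha\ge0$, the regularised problem is
$$\underset{\mathbf v\ge0}{\text{minimise}}\quad D_\alpha(\mathbf v)=D(\mathbf v)+\alpha\,\mathbf d^T\mathbf v. \tag{2.1}$$
For $\alpha>0$, solutions exist because $D_\alpha$ is continuous and coercive on the non-negative orthant. For $\alpha=0$, the vector $\boldsymbol\omega$ is a solution. As in [4], we consider the range
$$0\le\alpha<\alpha_0=\max_k\,[\mathbf S\boldsymbol\omega]_k/d_k .$$
For each such $\alpha$, we let $\mathbf v_\alpha^*$ be an arbitrary solution to (2.1).

## 3. Penalisation and optimal rescaling

We first describe the normalised solutions, and then express the quantities of interest in terms of them.

**3.1. Normalised solutions.** Whenever $\|\mathbf v_\alpha^*\|_{\mathbf S}>0$, we set
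$$t_\alpha=\|\mathbf v_\alpha^*\|_{\mathbf S},\qquad \mathbf u_\alpha=\mathbf v_\alpha^*/t_\alpha,\qquad a_\alpha=\boldsymbol\omega^T\mathbf S\mathbf u_\alpha,\qquad b_\alpha=\mathbf d^T\mathbf u_\alpha>0 .$$

**Lemma 3.1.** *For $0\le\alpha<\alpha_0$, these quantities are well defined, and*
$$t_\alpha=a_\alpha-\alpha b_\alpha>0. \tag{3.1}$$
*For $0\le\alpha<\beta<\alpha_0$, we have*
$$\alpha\,(b_\alpha-b_\beta)\le a_\alpha-a_\beta\le\beta\,(b_\alpha-b_\beta). \tag{3.2}$$
*In particular, $\alpha\mapsto a_\alpha$ and $\alpha\mapsto b_\alpha$ are decreasing.*

**3.2. The trade-off theorem.** Since $t_\alpha>0$, the quadratic function $c\mapsto D(c\mathbf v_\alpha^*)$ has a unique minimiser, denoted by $c_\alpha$.

**Theorem 3.1.** *Let $\mathbf v_0^*=\boldsymbol\omega$, or more generally let $\mathbf v_0^*$ be any solution for $\alpha=0$ with $\mathbf d^T\mathbf v_0^*\le\mathbf d^T\boldsymbol\omega$. On the interval $[0,\alpha_0)$:*

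- *(a) we have $\mathbf d^T\mathbf v_\alpha^*\le c_\alpha\mathbf d^T\mathbf v_\alpha^*\le\mathbf d^T\boldsymbol\omega$;*
- *(b) the map $\alpha\mapsto D(c_\alpha\mathbf v_\alpha^*)$ is increasing, and the map $\alpha\mapsto c_\alpha\mathbf d^T\mathbf v_\alpha^*$ is decreasing;*
- *(c) the map $\alpha\mapsto\boldsymbol\omega^T\mathbf S\mathbf v_\alpha^*/\mathbf d^T\mathbf v_\alpha^*$ is increasing.*

Theorem 5.1 of [4] consists of assertion (a) and the implication (c) $\Rightarrow$ (b). Here (b) and (c) both hold for every kernel and every penalisation direction. In particular, increasing $\alpha$ can never improve the optimally rescaled spectral bound of Remark 2.1.

**Remark 3.1** (The endpoint $\alpha=0$). The convention on $\mathbf v_0^*$ is left implicit in [4]. It entails no loss of generality, since (a) at $\alpha=0$ implies it, and it is automatic when $\mathbf S$ is non-singular. It cannot be omitted in general. For $K\equiv1$, $\boldsymbol\omega=(1,1)^T$ and $\mathbf d=(1,2)^T$, the vector $\mathbf v=(0,2)^T$ solves (2.1) with $\alpha=0$, and $\mathbf d^T\mathbf v=4>3=\mathbf d^T\boldsymbol\omega$. The convention plays no part in the proofs of (b) and (c). $\triangleleft$

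## 4. General cones of measures

The proof of Theorem 3.1 rescales feasible vectors but never adds two of them. It therefore requires no convexity of the feasible set or of the penalty.

Let $\mu\in\mathcal T(K)$ be arbitrary. Let $\mathcal C\subset\mathcal T(K)$ be stable under multiplication by non-negative scalars, and contain a measure $\nu$ with $T_\nu\ne0$. Let $P:\mathcal C\to[0,\infty)$ satisfy $P(c\nu)=cP(\nu)$ for $c\ge0$, and $P(\nu)>0$ when $T_\nu\neq0$. We consider the problem
$$\underset{\nu\in\mathcal C}{\text{minimise}}\quad \tfrac12D_{K^2}(\mu,\nu)+\alpha P(\nu), \tag{4.1}$$
and we now set
$$\alpha_0=\sup\big\{(T_\mu|T_\nu)_{\mathrm{HS}}/P(\nu)\ :\ \nu\in\mathcal C,\ T_\nu\ne0\big\}\in[0,\infty].$$
Let $A$ be the set of $\alpha\in[0,\alpha_0)$ for which (4.1) has a global minimiser, and choose one such minimiser $\nu_\alpha^*$ for each $\alpha\in A$.

**Theorem 4.1.** *For $\alpha\in A$, the function $c\mapsto D_{K^2}(\mu,c\nu_\alpha^*)$ has a unique minimiser $c_\alpha$, and $c_\alpha\ge1$. On $A$, the maps*
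$$\alpha\mapsto D_{K^2}(\mu,c_\alpha\nu_\alpha^*)\qquad\text{and}\qquad\alpha\mapsto(T_\mu|T_{\nu_\alpha^*})_{\mathrm{HS}}/P(\nu_\alpha^*)$$
*are increasing, and $\alpha\mapsto c_\alpha P(\nu_\alpha^*)$ is decreasing. If $\mu\in\mathcal C$, then $c_\alpha P(\nu_\alpha^*)\le P(\mu)$ for all $\alpha\in A\setminus\{0\}$.*

This covers the approximation of a non-discrete measure from a finite set of candidate points. It also covers the cone of measures with at most $n$ support points, which is generally non-convex.

**Remark 4.1.** The last bound may fail when $\mu\notin\mathcal C$. Take $K(x,y)=x^Ty$ on $\mathbb R^2$ and $\mu=\delta_{(1,0)}$. Let $\mathcal C$ consist of the measures carried by the two points $(\sqrt3/2,\pm1/2)$, and let $P$ be the total mass. For $0\le\alpha<\alpha_0=3/4$, both optimal weights equal $\frac45(\frac34-\alpha)$. After rescaling, both equal $3/5$, so the rescaled mass is $6/5$, whereas $\mu$ has mass $1$. $\triangleleft$

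## 5. Conclusion

The trade-off theorem of Gauthier and Suykens has been reduced to the two-sided inequality (3.2), and its hypothesis has been shown to hold in all cases. The result depends only on the Hilbert structure of the discrepancy and on the homogeneity of the penalty and of the constraints. As in [4], it concerns the conic discrepancy and the weighted mass; no monotonicity is asserted for the number of support points or for the error on an individual eigenpair.

## Appendix A. Proofs

*Proof of Lemma 3.1.* Since $\alpha<\alpha_0$, some component $[\mathbf S\boldsymbol\omega-\alpha\mathbf d]_k$ is positive. Giving a small weight to $x_k$ alone thus yields a cost below $D(0)$, so $D_\alpha(\mathbf v_\alpha^*)<D(0)$. On the other hand, if $\mathbf v\ge0$ and $\|\mathbf v\|_{\mathbf S}=0$, then $D_\alpha(\mathbf v)=D(0)+\alpha\mathbf d^T\mathbf v\ge D(0)$. Hence $t_\alpha>0$.

For $t\ge0$ and $\mathbf u\ge0$ with $\|\mathbf u\|_{\mathbf S}=1$, expanding the square gives
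$$D_\alpha(t\mathbf u)=D(0)+\tfrac12t^2-t\,\big(\boldsymbol\omega^T\mathbf S\mathbf u-\alpha\,\mathbf d^T\mathbf u\big), \tag{A.1}$$
and this expression is minimal at $(t_\alpha,\mathbf u_\alpha)$. Varying $t$ with $\mathbf u=\mathbf u_\alpha$ fixed gives (3.1). Replacing $\mathbf u_\alpha$ by $\mathbf u_\beta$ with $t=t_\alpha>0$ fixed, and then exchanging the roles of $\alpha$ and $\beta$, gives
$$a_\alpha-\alpha b_\alpha\ge a_\beta-\alpha b_\beta\qquad\text{and}\qquad a_\beta-\beta b_\beta\ge a_\alpha-\beta b_\alpha ,$$
which is (3.2). As $\alpha<\beta$, the outer terms of (3.2) force $b_\alpha\ge b_\beta$. Its left inequality then gives $a_\alpha\ge a_\beta$. $\square$

*Proof of Theorem 3.1.* The function $t\mapsto D(t\mathbf u_\alpha)=D(0)+\frac12t^2-ta_\alpha$ is minimal at $t=a_\alpha$. Therefore
$$c_\alpha=a_\alpha/t_\alpha,\qquad D(c_\alpha\mathbf v_\alpha^*)=D(0)-\tfrac12a_\alpha^2,\qquad c_\alpha\mathbf d^T\mathbf v_\alpha^*=a_\alpha b_\alpha. \tag{A.2}$$
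By Lemma 3.1, $a_\alpha$ and $b_\alpha$ are positive and decreasing, which proves (b).

By (3.1), we have $t_\alpha\le a_\alpha$ and $t_0=a_0$, so that
$$\mathbf d^T\mathbf v_\alpha^*=t_\alpha b_\alpha\le a_\alpha b_\alpha\le a_0b_0=\mathbf d^T\mathbf v_0^*\le\mathbf d^T\boldsymbol\omega,$$
which proves (a).

Finally, the ratio in (c) equals $a_\alpha/b_\alpha$. For $\alpha<\beta$, we have $\beta<a_\beta/b_\beta$ by (3.1), so (3.2) gives $a_\alpha-a_\beta\le(a_\beta/b_\beta)(b_\alpha-b_\beta)$, that is, $a_\alpha/b_\alpha\le a_\beta/b_\beta$. $\square$

*Proof of Theorem 4.1.* For $t\ge0$ and $\xi\in\mathcal C$ with $\|T_\xi\|_{\mathrm{HS}}=1$, the cost of $t\xi$ in (4.1) is
$$\tfrac12\|T_\mu\|_{\mathrm{HS}}^2+\tfrac12t^2-t\,\big((T_\mu|T_\xi)_{\mathrm{HS}}-\alpha P(\xi)\big). \tag{A.3}$$
For $\alpha\in A$, the last bracket is positive for some $\xi$, by homogeneity and the definition of $\alpha_0$. The minimal cost is thus below $\frac12\|T_\mu\|_{\mathrm{HS}}^2$, and since $P\ge0$, this excludes $T_{\nu_\alpha^*}=0$. We may therefore set
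$$t_\alpha=\|T_{\nu_\alpha^*}\|_{\mathrm{HS}},\qquad\xi_\alpha=\nu_\alpha^*/t_\alpha,\qquad a_\alpha=(T_\mu|T_{\xi_\alpha})_{\mathrm{HS}},\qquad b_\alpha=P(\xi_\alpha)>0 .$$
The pair $(t_\alpha,\xi_\alpha)$ minimises (A.3). Varying $t$ gives (3.1), and exchanging $\xi_\alpha$ and $\xi_\beta$ gives (3.2) for $\alpha<\beta$ in $A$. As above, these two relations imply that $a_\alpha$ and $b_\alpha$ are positive and decreasing, and that $a_\alpha/b_\alpha$ is increasing. In place of (A.2), we have
$$c_\alpha=a_\alpha/t_\alpha\ge1,\qquad D_{K^2}(\mu,c_\alpha\nu_\alpha^*)=\|T_\mu\|_{\mathrm{HS}}^2-a_\alpha^2,\qquad c_\alpha P(\nu_\alpha^*)=a_\alpha b_\alpha,$$
and the monotonicity assertions follow. If $\mu\in\mathcal C$ and $A$ is non-empty, then $0\in A$, and we may take $\nu_0^*=\mu$ without altering the other choices. This gives $a_\alpha b_\alpha\le a_0b_0=P(\mu)$. $\square$
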